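# The Exact Critical Radius in Optimal Transport Distributionally Robust Optimization with State-Dependent Costs and Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Murthy and Zhang showed that optimal transport based distributionally robust optimization (DRO), with affine decision rules and state-dependent Mahalanobis costs, can be solved at stochastic gradient rates when the ambiguity radius is below an explicit constant $\delta_0$. We prove that this constant is exact for their class of problems, in which the loss is smooth and convex, the decision set is compact and the data have bounded fourth moments. We also find the critical radius for strongly convex losses, including least squares. On an interval around the critical radius we determine the minimax optimality gap from $n$ samples, up to dimension-free constants. It is of order $n^{-1/3}$ throughout a window of width $n^{-1/6}$, even under quadratic growth. Beyond the critical radius, no method based on samples has a rate of convergence, and attaining a fixed accuracy with a known baseline distribution is NP-hard. These last two results hold with bounded data and a scalar decision.

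## 1. Introduction.

Consider the problem of minimizing, over a compact convex set $B\subset\mathbb R^d$, the worst-case risk

$$R(\beta):=\sup_{P:\,D_c(P_0,P)\le\delta}E_P[\ell(\beta^TX)].\tag{1}$$

Here $\ell$ is a convex loss and $P_0$ is a baseline distribution. The discrepancy $D_c$ is the optimal transport cost for $c(x,x')=(x-x')^TA(x)(x-x')$. Letting $A(x)$ vary with $x$ allows a modeler to trust some observations less than others.

Blanchet, Murthy and Zhang [5] argue that this flexibility need not make the problem harder. Suppose that $\ell''\le M$, that the eigenvalues of $A(x)$ lie in $[\rho_{\min},\rho_{\max}]$, and that $\|\beta\|\le R_\beta$ and $E_{P_0}[\ell'(\beta^TX)^2]\ge\underline L$ on $B$. Under a fourth moment condition, their stochastic gradient scheme has optimality gap $O_p(n^{-1/2})$ after $n$ samples whenever

$$\delta<\delta_0:=\frac{\rho_{\min}^2\,\underline L}{\rho_{\max}M^2R_\beta^2}.$$

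For smaller radii, and under further conditions, they obtain $O_p(n^{-1})$ [5, Proposition 4]. They also give a scheme for larger radii. It takes as input the $P_0$-essential supremum of $\beta^TA(X)^{-1}\beta$, multiplied by the quadratic growth rate of $\ell$ [5, Section 3.4].

The constant $\delta_0$ arises in [5] as a sufficient condition for a line search to be concave, so one might expect a better method to remove it. We show that no method can. More generally, if $\ell''\ge mM$ with $m\in[0,1]$, and $\rho_{\min}<\rho_{\max}$, then the class can be solved uniformly from samples, under every moment bound, exactly when

$$\delta\le\delta_c:=\frac{\delta_0}{(1-m\rho_{\min}/\rho_{\max})^2}.$$

The case $m=0$ is the class of [5], and $m=1$ is least squares.

**A discussion of the contributions.** Theorem 1 gives matching upper and lower bounds, jointly in $n$ and $\delta$, on an interval around $\delta_c$. It shows how the rates $n^{-1/2}$ and $n^{-1}$ deteriorate until they meet at $n^{-1/3}$. The upper bound for general convex objectives uses a one-pass scheme with a barrier fitted to the dual of (1).

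Theorem 2 treats every $\delta>\delta_c$. We construct instances whose optimal decision encodes the endpoint of the support of a distribution. This yields arbitrarily slow convergence at a fixed instance, as well as NP-hardness.

**Earlier work.** Lee and Raginsky [14], Azizian, Iutzeler and Malick [3], and Le and Malick [13] prove root-$n$ guarantees for Wasserstein DRO with bounded losses. The critical radius in [3, 13] is where the dual multiplier can reach zero, which is a different phenomenon from ours. Conditions that make the inner maximization concave also appear in [2, 17], as sufficient conditions. Stochastic gradient methods are studied further in [16]. The recent oracle method of [6] treats empirical baselines and losses of at most linear growth. Gao and Kleywegt [9] describe how worst-case mass escapes to infinity when the multiplier equals the growth rate of the loss, and our examples exploit this.

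Hiding a rare atom is a standard route to lower bounds. Duchi and Namkoong [8] and Li [15] use it for $\phi$-divergence balls. In [15], the closest result to ours, the existence of a uniform sample bound depends on the divergence and not on the radius. Hardness results for Wasserstein DRO such as [10] come from high-dimensional nonconcave maximization, whereas our inner problem is one-dimensional. We know of no earlier sharp radius threshold, or rates near one, for (1).

**Organization of the paper.** Section 2 states the main results, and Section 3 presents the optimal schemes. Section 4 contains the main proofs, with technical lemmas proved in Appendix A.

**Notations.** The norm $\|\cdot\|$ is Euclidean and $u_+=\max(u,0)$. We write $R_*=\min_BR$. Expectations of functions of $X$ are taken under $P_0$.

## 2. The critical radius.

### 2.1. The class of problems.

Put $k=\sqrt{\underline L}/M$. Replace $\beta$, $x$, $\ell$ and $A$ by $\beta/R_\beta$, $R_\beta x/k$, $\ell(k\,\cdot)/(Mk^2)$ and $A/\rho_{\min}$. This makes $R_\beta=M=\underline L=\rho_{\min}=1$ and turns $\delta_0$ into $\sigma:=\rho_{\min}/\rho_{\max}$. We work in these units from now on.

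Fix $m\in[0,1]$, $\sigma\in(0,1]$ and $S\ge1$, and suppose that $\omega:=m\sigma<1$.

**Assumption 1.** The cost $c$ is lower semicontinuous, and $\sigma\mathbb I_d\preceq A(x)^{-1}\preceq\mathbb I_d$ for all $x$.

**Assumption 2.** The loss is twice differentiable, with $m\le\ell''\le1$ and $|\ell'(0)|\le S$. The baseline satisfies $E\|X\|^4\le S^4$.

**Assumption 3.** The set $B$ is a compact convex subset of the unit ball, and $E[\ell'(\beta^TX)^2]\ge1$ for every $\beta\in B$.

For $m=0$ these are Assumptions 1–4 of [5] with the constants made explicit. To study fast rates we sometimes add quadratic growth, with a given $\mu>0$.

**Assumption 4.** There is $\beta_*\in B$ such that $R(\beta)\ge R_*+\mu\|\beta-\beta_*\|^2$ on $B$.

A *method* knows $\delta,B,\ell,A$ and the constants above. It observes $n$ independent samples from $P_0$ and returns a possibly randomized $\hat\beta_n\in B$. The minimax gap is

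$$\mathcal E_n:=\sup_{d,B,\ell,A}\ \inf_{\hat\beta_n}\ \sup_{P_0}\ E[R(\hat\beta_n)-R_*],$$

where the suprema are subject to Assumptions 1–3. We write $\mathcal E_n^\mu$ when Assumption 4 is also imposed. Finally, set

$$\delta_c=\frac{\sigma}{(1-\omega)^2},\qquad r=\sqrt{\sigma/\delta},\qquad t=1-\omega-r=(1-\omega)\big(1-\sqrt{\delta_c/\delta}\big).$$

Thus $t$ is a signed measure of the distance from $\delta$ to $\delta_c$.

### 2.2. Minimax rates around the critical radius.

**Theorem 1.** *There is $S_0=S_0(m,\sigma)$ with the following property. Let $S\ge S_0$, $\mu>0$, $n\ge1$ and $-1\le t\le(1-\sigma)/2$. Up to positive factors depending only on $m,\sigma,S,\mu$, the minimax gaps are:*

| | $t\le-n^{-1/6}$ | $\lvert t\rvert\le n^{-1/6}$ | $t\ge n^{-1/6}$ |
|---|---|---|---|
| $\mathcal E_n$ | $\lvert t\rvert^{-1}n^{-1/2}$ | $n^{-1/3}$ | $t^2$ |
| $\mathcal E_n^\mu$ | $t^{-4}n^{-1}$ | $n^{-1/3}$ | $t^2$ |

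*The lower bounds hold already for $d=1$.*

By comparison, stochastic gradient descent solves the non-robust problem at rate $n^{-1/2}$ on the whole class. The theorem includes the ordinary 2-Wasserstein ball ($\sigma=1$, $m<1$) for $t\le0$. Hence the rate $n^{-1/3}$ at the critical radius occurs even for constant costs.

The following heuristic explains the table. A cheap atom of mass $1/n$ can be hidden at distance $n^{1/4}$. Giving it a share $y$ of the budget changes the adversary's payoff by roughly $ty-y^2+n^{-1/4}\sqrt y$. The first row is the order of the maximum of this expression. The second is the order of the square of its maximizer.

### 2.3. Beyond the critical radius.

**Theorem 2.** *Let $\sigma<1$ and $\delta>\delta_c$. There is a family of instances satisfying Assumptions 1–4, for some $S$ and $\mu$, with the properties below. All its members have the same loss and the same interval of scalar decisions. Each has a compactly supported baseline and a Lipschitz map $A$.*

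*a) For every sequence of methods and every positive sequence $\varepsilon_n\to0$, there is a single instance with $d=2$ at which $R(\hat\beta_n)-R_*$ is not $O_p(\varepsilon_n)$.*

*b) For some constant $\varepsilon_0>0$, it is NP-hard to find $\beta\in B$ with $R(\beta)\le R_*+\varepsilon_0$. Here $P_0$ is a known product distribution that depends only on $d$, and the input is an explicit formula for $A$.*

**Corollary 1.** *Let $\sigma<1$ and $\delta>0$. Then $\mathcal E_n\to0$ for every $S$ if and only if $\delta\le\delta_c$.*

The threshold also decides whether the effort can be independent of the size of a data set.

**Corollary 2.** *Let $0<t\le(1-\sigma)/2$, $S\ge S_0$ and $N\ge2$. Suppose that an algorithm attains gap $\sigma t^2/4000$ with probability at least $2/3$ on every instance of Assumptions 1–3 in which $P_0$ is the empirical law of $N$ records. Then it reads at least $N/3$ records in the worst case.*

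**Comments on the results.** The hard instances of Theorem 1 depend on $n$, whereas those of Theorem 2a do not. When $m>0$, all our examples also satisfy Assumption 5 of [5], which asks for local strong convexity and nondegeneracy. Since $\delta_c\downarrow\delta_0$ as $m\downarrow0$, adding that assumption does not move the threshold.

Theorem 2 does not contradict [5, Section 3.4]. It shows that the essential supremum required there cannot in general be estimated at any rate, or computed efficiently. See also Remark 1.

## 3. Iterative schemes attaining the optimal rates.

### 3.1. Restricting the dual variable.

Write $\theta=(\beta,\lambda)$, and define

$$\ell_{rob}(\theta;x)=\sup_{\Delta\in\mathbb R^d}\Big\{\ell(\beta^T(x+\Delta))-\frac\lambda2\big(\Delta^TA(x)\Delta-\delta\big)\Big\},\qquad f(\theta)=E[\ell_{rob}(\theta;X)].\tag{2}$$

For an upper semicontinuous loss and a cost as in Assumption 1, strong duality holds with attainment [4, Theorem 1], [5, Theorem 1]:

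$$R(\beta)=\min_{\lambda\ge0}f(\beta,\lambda).\tag{3}$$

Our $\lambda$ is $2/\sqrt\delta$ times that of [5]. For $\eta\in(0,1]$, put $\Lambda=2+2S/\sqrt\delta$ and define the compact convex set

$$\mathbb W_\eta=\big\{(\beta,\lambda):\ \beta\in B,\ \ \omega\|\beta\|^2+(1-\omega+\eta)\|\beta\|\le\lambda\le\Lambda\big\}.$$

Below, $C$ denotes constants that depend only on $m,\sigma,S$, on $\mu$ when Assumption 4 is used, and on positive upper and lower bounds for $\delta$.

### 3.2. A barrier scheme.

Near the lower boundary of $\mathbb W_\eta$, stochastic gradients can have size $\eta^{-2}$. The usual Euclidean analysis therefore gives an error $\eta^{-2}n^{-1/2}$, which is too large. We use instead the convex function

$$\Phi(\theta)=\frac{\lambda}{\lambda-\|\beta\|^2}+\frac{\|\theta\|^2}{2\eta}$$

and its Bregman divergence $D_\Phi(\theta,\theta')=\Phi(\theta)-\Phi(\theta')-\nabla\Phi(\theta')^T(\theta-\theta')$.

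Let $\mathbb W'=\mathbb W_\eta\cap\{\lambda\ge1/n\}$, and let $\theta_1$ minimize $\Phi$ on $\mathbb W'$. With $\alpha=n^{-1/2}$, iterate

$$\theta_{k+1}=\arg\min_{\theta\in\mathbb W'}\big\{\alpha\,\ell_{rob}(\theta;X_k)+D_\Phi(\theta,\theta_k)\big\}.\tag{4}$$

Each step is a convex program that involves one sample, and we assume it is solved exactly. Implicit updates of this type appear in [11]. Lipschitz conditions in a Riemannian metric, like Lemma 3 below, appear in [1].

**Proposition 1.** *Under Assumptions 1–3, for every $\delta>0$ and $\eta\in(0,1]$, the average $\bar\beta_n=n^{-1}\sum_{k\le n}\beta_k$ of the iterates (4) satisfies*

$$E[R(\bar\beta_n)]-R_*\le C\Big((t+\eta)_+^2+\frac1{\eta\sqrt n}\Big).$$

### 3.3. Stochastic gradient descent under quadratic growth.

Under Assumption 4, a projected scheme like that of [5] suffices. We use the step sizes and weights of [12]. Starting from any $\theta_1\in\mathbb W_\eta$, let

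$$\theta_{k+1}=\Pi_{\mathbb W_\eta}\Big(\theta_k-\frac{2}{\mu'(k+1)}\nabla\ell_{rob}(\theta_k;X_k)\Big),\qquad\tilde\beta_n=\frac{2}{n(n+1)}\sum_{k\le n}k\beta_k.$$

Here $\Pi$ is the Euclidean projection and $\mu'$ is the constant of Lemma 4. At $\theta=0$ we use the subgradient $(\ell'(0)x,\delta/2)$.

**Proposition 2.** *Under Assumptions 1–4, if $0<\eta\le\min(1,-t)$, then $E[R(\tilde\beta_n)]-R_*\le C/(\eta^4n)$.*

## 4. Proofs of main results.

### 4.1. Properties of the dual objective.

We use the abbreviations

$$a=\beta^TA(x)^{-1}\beta,\qquad g=\ell'(\beta^Tx),\qquad j=a/\lambda,\qquad J=\|\beta\|^2/\lambda.$$

Note that $j\le J$, and that $|g|\le S+\|x\|$ on $B$. For $\beta\ne0$, minimizing the cost subject to $\beta^T\Delta=v$ gives

$$\ell_{rob}(\theta;x)=\frac{\lambda\delta}2+\sup_{v\in\mathbb R}\Big\{\ell(\beta^Tx+v)-\frac{\lambda v^2}{2a}\Big\}.\tag{5}$$

The four lemmas below are proved in Appendix A. The first collects facts that are essentially in [5].

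**Lemma 1.** *a) The function $\ell_{rob}(\cdot\,;x)$ is convex. If $\lambda>a$, the unique maximizer in (2) is $\Delta=sA(x)^{-1}\beta/\lambda$, where $s$ is the unique solution of $s=\ell'(\beta^Tx+js)$. The number $s$ is continuous in $\theta$, has the sign of $g$, and satisfies $|s|\le|g|/(1-j)$. Moreover,*

$$\Delta^TA(x)\Delta=\frac{s^2a}{\lambda^2}\le\frac{g^2a}{(\lambda-a)^2},\qquad\nabla\ell_{rob}=\Big(s(x+\Delta),\ \frac\delta2-\frac{s^2a}{2\lambda^2}\Big).$$

*b) Suppose that $\Delta$ attains (2) almost surely at some $(\beta,\lambda)$, and that $E[\Delta^TA(X)\Delta]=\delta$. Then $R(\beta)=E[\ell(\beta^T(X+\Delta))]$, and $E[\ell'(\beta^T(X+\Delta))(X+\Delta)]$ is a subgradient of $R$ at $\beta$.*

On $\mathbb W_\eta\setminus\{0\}$ we have $1-J\ge\eta/2$ and $\|\beta\|/\lambda\le1/(1-\omega)$. Hence, on all of $\mathbb W_\eta$,

$$\|\nabla\ell_{rob}(\theta;x)\|\le C\eta^{-2}(1+\|x\|)^2.\tag{6}$$

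The next lemma quantifies the lower bound on the multiplier in [5, Lemma 7]. The price of overshooting that bound is only quadratic.

**Lemma 2.** *Under Assumptions 1–3, for every $\beta\in B$ there is $\lambda$ with $(\beta,\lambda)\in\mathbb W_\eta$ and*

$$f(\beta,\lambda)\le R(\beta)+\frac{\delta\,(t+\eta)_+^2}{2(1-\omega)}.$$

**Lemma 3.** *Under Assumptions 1–3, with $G(x)=C\eta^{-1/2}(1+\|x\|)^2$, all $\theta,\theta'\in\mathbb W'$ satisfy*

$$|\ell_{rob}(\theta;x)-\ell_{rob}(\theta';x)|^2\le G(x)^2\big(D_\Phi(\theta,\theta')+D_\Phi(\theta',\theta)\big).$$

**Lemma 4.** *Under Assumptions 1–4, if $0<\eta\le\min(1,-t)$, there is $\theta_*\in\mathbb W_\eta$ with $f(\theta_*)=R_*$ and $f(\theta)-R_*\ge\mu'\|\theta-\theta_*\|^2$ on $\mathbb W_\eta$. The constant $\mu'=1/C$ does not depend on $\eta$.*

### 4.2. Proofs of the upper bounds.

**Proof of Proposition 1.** Write $\ell_k=\ell_{rob}(\cdot\,;X_k)$. The optimality condition for (4) and the convexity of $\ell_k$ give, for every $\theta\in\mathbb W'$,

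$$\alpha\big(\ell_k(\theta_{k+1})-\ell_k(\theta)\big)\le D_\Phi(\theta,\theta_k)-D_\Phi(\theta,\theta_{k+1})-D_\Phi(\theta_{k+1},\theta_k).\tag{7}$$

Let $u_k=\ell_k(\theta_k)-\ell_k(\theta_{k+1})$. Taking $\theta=\theta_k$ in (7) shows that the symmetrized divergence between $\theta_k$ and $\theta_{k+1}$ is at most $\alpha u_k$. Lemma 3 then gives $u_k^2\le\alpha G(X_k)^2u_k$, so $u_k\le\alpha G(X_k)^2$.

Since $\theta_1$ minimizes $\Phi$ on $\mathbb W'$, we have $D_\Phi(\theta,\theta_1)\le\Phi(\theta)-\Phi(\theta_1)\le C/\eta$. Sum (7) over $k$ and use the independence of $X_k$ and $\theta_k$ to get

$$\frac1n\sum_{k\le n}E[f(\theta_k)]-f(\theta)\le\frac{C}{\eta\alpha n}+\alpha E[G(X)^2]\le\frac{C}{\eta\sqrt n}.$$

Take for $\theta$ the point given by Lemma 2 at a minimizer of $R$, with $\lambda$ raised to $1/n$ if necessary. Raising it costs at most $\delta/(2n)$, because $f-\lambda\delta/2$ is nonincreasing in $\lambda$. Convexity and (3) complete the proof. ∎

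**Proof of Proposition 2.** Let $d_k=E\|\theta_k-\theta_*\|^2$ and $e_k=E[f(\theta_k)]-R_*$. By Lemma 4, $e_k\ge\mu'd_k$. Put $\alpha_k=2/(\mu'(k+1))$. Convexity and (6) give

$$d_{k+1}\le d_k-2\alpha_ke_k+C\alpha_k^2\eta^{-4}\le(1-\alpha_k\mu')d_k-\alpha_ke_k+C\alpha_k^2\eta^{-4}.$$

Multiplying by $k/\alpha_k$, we obtain

$$ke_k\le\tfrac{\mu'}2\big(k(k-1)d_k-(k+1)k\,d_{k+1}\big)+C\eta^{-4}.$$

Summing yields $\sum_{k\le n}ke_k\le Cn\eta^{-4}$. The claim follows from convexity and (3). ∎

**Proof of the upper bounds in Theorem 1.** In the stated range we have $(1-\omega)/2\le r\le2$. Thus $\sigma/4\le\delta\le4\delta_c$, and the constants are uniform in $\delta$. Proposition 1 with $\eta=\max(-t,n^{-1/6})$ gives the first row of the table and the last two entries of the second. Proposition 2 with $\eta=-t$ gives the remaining entry. ∎

### 4.3. Proofs of the minimax lower bounds.

All our examples use the same type of loss. Given $x_0<0$, choose $\ell$ so that

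$$\ell'(x_0)=1,\quad\ell''=m\text{ on }(-\infty,0],\quad\ell''=1\text{ on }[1,\infty),\quad\ell''\text{ is affine on }[0,1].\tag{8}$$

For $m=1$ this is a squared loss.

**Proof of the lower bounds in Theorem 1.** Define

$$T=\max(|t|,n^{-1/6}),\qquad y_n=\begin{cases}n^{-1/2}T^{-2},&t\le n^{-1/6},\\ t,&t>n^{-1/6}.\end{cases}$$

Then $y_n\le T\le1$, and the two rows of the table are $y_nT$ and $y_n^2$.

*Step 1: two instances.* Let $0<w\le T/8$ and $B=[1-w,1]$. Put

$$\gamma=\frac{y_n}{28},\quad\zeta=\sqrt{\sigma\delta}=\frac\sigma r,\quad x_0=-(1+\gamma)\zeta,\quad x_1=2+2\sqrt{2\delta}\,n^{1/4},\quad p=\frac1{2n}.$$

Take the loss (8). Let $A(x)=1/\sigma$ for $x\le0$ and $A(x)=1$ for $x\ge1$, with linear interpolation between. Let $P^0$ be the point mass at $x_0$. Let $P^1$ put mass $1-p$ at $x_0$ and mass $p$ at $x_1$. Denote the two worst-case risks by $R_0$ and $R_1$.

On both supports $\beta x\ge x_0$, so $\ell'(\beta x)\ge1$. The quantities $|x_0|$, $\ell'(0)$ and $px_1^4$ are bounded in terms of $m$ and $\sigma$. Hence Assumptions 1–3 hold for all $S$ above some $S_0(m,\sigma)$.

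*Step 2: $R_0$ decreases on $B$.* Fix $\beta\in B$, and let $\lambda=\beta r\,\ell'(-\gamma\zeta\beta)$. Then $\Delta=\zeta$ is a stationary point in (2) at $x_0$, and its cost is $\delta$. Since $\ell'(-\gamma\zeta\beta)\ge1+m\zeta$, we have

$$\lambda\ge\beta(r+\omega)=\beta(1-t)\ge\sigma\beta^2.$$

The maximand in (2) is therefore concave, and $\zeta$ maximizes it. Lemma 1b gives $R_0(\beta)=\ell(-\gamma\zeta\beta)$. Consequently

$$R_0(\beta)-R_0(1)\ge\gamma\zeta(1-\beta)\qquad\text{on }B.\tag{9}$$

*Step 3: a subgradient of $R_1$.* Fix $\beta=1-w$. For $\lambda>\beta^2$, let $\Delta_0,\Delta_1>0$ be the maximizers in (2) at $x_0$ and $x_1$. Since $\beta x_1\ge1$,

$$\Delta_1=\frac{\beta\,\ell'(\beta x_1)}{\lambda-\beta^2},\qquad\ell'(\beta x_1)\ge\sqrt{2\delta}\,n^{1/4}.\tag{10}$$

The total cost $(1-p)\Delta_0^2/\sigma+p\Delta_1^2$ is continuous in $\lambda$. It tends to infinity as $\lambda\downarrow\beta^2$ and to zero as $\lambda\to\infty$. Choose $\lambda$ so that it equals $\delta$. Let $y=p\Delta_1^2/\delta\in(0,1)$ be the share spent on the rare atom. Then $\Delta_0=\zeta\sqrt{(1-y)/(1-p)}$.

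By Lemma 1, $R_1$ has at $\beta$ the subgradient

$$\frac\lambda\beta\Big(\delta+\frac{(1-p)\Delta_0x_0}{\sigma}+p\Delta_1x_1\Big)\ge\frac{\lambda\delta}\beta\Big(1-(1+\gamma)\sqrt{1-y}\Big)\ge\frac{\lambda\delta}\beta\Big(\frac y2-\gamma\Big).\tag{11}$$

*Step 4: the share satisfies $y\ge y_n/7$.* This is clear if $y>T/2$, so suppose $y\le T/2$. Put $\zeta'=\zeta\sqrt{1-y}\le\Delta_0$. The maximand in (2) at $x_0$ is concave, so its derivative at $\zeta'$ is nonnegative. Since $x_0+\zeta'\le0$, this says

$$\lambda\zeta'\le\sigma\beta\big(1+mw|x_0|+m\beta\zeta'\big).$$

We have $r\le2$ and $rm|x_0|=\omega(1+\gamma)\le2$. Also $(1-y)^{-1/2}\le1+y$, because $y\le1/2$. It follows that

$$\frac{\lambda-\beta^2}\beta\le(r+2w)(1+y)-(1-\omega)(1-w)\le-t+2y+4w.$$

By (10), the left side equals $\ell'(\beta x_1)\sqrt{p/(\delta y)}$, which is at least $n^{-1/4}/\sqrt y$. Therefore

$$\frac{n^{-1/4}}{\sqrt y}\le-t+2y+\frac T2.\tag{12}$$

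The right side is at most $5T/2$, so $y\ge n^{-1/2}/(7T^2)$. If $t>n^{-1/6}$, then $T=t$, and positivity of the right side gives $y>t/4$. The claim follows in both cases.

Since $\lambda/\beta>\beta\ge1/2$, the subgradient in (11) is at least $\delta\gamma/2$. Thus

$$R_1(\beta)-R_1(1-w)\ge\tfrac12\delta\gamma\,(\beta-1+w)\qquad\text{for all }\beta\in B.\tag{13}$$

*Step 5: conclusion.* Put $c_0=\sigma/224$. As $\zeta\ge\sigma/2$ and $\delta\ge\sigma/4$, the slopes in (9) and (13) are at least $c_0y_n$. For every $\beta\in B$, the two optimality gaps therefore sum to at least $c_0y_nw$.

With probability at least $1/2$, a sample of size $n$ from $P^1$ consists only of copies of $x_0$. On this event a method behaves as it does under $P^0$. Its expected gap is thus at least $c_0y_nw/4$ on one of the two instances.

Taking $w=T/8$ gives the first row. For the second, take $w=\min(1/8,c_0/\mu)\,y_n$. Then (9) and (13) imply Assumption 4 for both instances, and the lower bound is of order $y_n^2$. ∎

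**Proof of Corollary 2.** Repeat Steps 1–4 with $T=y_n=t$, $w=t/8$, $x_1=2$ and $p=1/N$. The bound $y>t/4$ used only that $\lambda>\beta^2$, so (9) and (13) still hold. The two gaps sum to at least $\sigma t^2/1792$. Hence no decision has gap at most $\sigma t^2/4000$ for both instances.

Place the record $x_1$ at a uniformly random position. An algorithm that makes at most $q$ reads behaves as it does under $P^0$, except with probability at most $q/N$. Its success probability under $P^1$ is then at most $1/3+q/N$. So $q\ge N/3$. ∎

**Remark 1.** Let $m=0$. In the proof of Theorem 1, we may let $\ell''$ decrease to zero to the right of $x_1+\Delta_1$. This lowers $\ell$ without changing it near the worst-case points, so the same displacements remain optimal and (9) and (13) persist. The new loss has quadratic growth rate zero, and the input needed in [5, Section 3.4] is identically zero. Knowing that input therefore does not improve the minimax rates for $m=0$.

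### 4.4. Proofs of the results beyond the critical radius.

Let $\sigma<1$ and $\delta>\delta_c$. Choose $b_0\in(\sigma,1)$ with $\sigma<\delta(b_0-\omega)^2$, and put $K=2/(b_0-\sigma)^2$. For $p\in(0,1)$, take the loss (8) with

$$x_0=-\delta(b_0-\omega)/(1-p).$$

For $0<\beta\le1$, write $g_\beta=\ell'(\beta x_0)=1+m(1-\beta)|x_0|$. Fix $p,w>0$ so small that, for all $\beta\in[1-w,1]$,

$$\frac{\sigma g_\beta}{b_0-\omega}<\beta|x_0|,\qquad\frac{\sigma g_\beta^2}{(b_0-\omega)^2}+pK\ell'(0)^2<\delta\beta^2.\tag{14}$$

This is possible by continuity, since at $p=0$ and $\beta=1$ both inequalities read $\sigma<\delta(b_0-\omega)^2$. Define

$$\beta(b)=\Big(1+\frac{b-b_0}{(b_0-\omega)\ell'(0)}\Big)^{-1},$$

and fix $b_1\in(b_0,1]$ with $\beta(b_1)\ge1-w$. There is $c_1>0$ such that $|\beta(b)-\beta(b')|\ge c_1|b-b'|$ on $[b_0,b_1]$.

Take $B=[1-w,1]\times\{0\}^{d-1}$, and identify a decision with its first coordinate. Let $A(x)^{-1}=z(x)\mathbb I_d$, where $z$ is Lipschitz with values in $[\sigma,1]$. We consider baselines of the following form.

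- With probability $1-p$, the first coordinate of $X$ is $x_0$ and $z(X)=\sigma$.
- With probability $p$, the first coordinate is $0$ and $z(X)$ has a conditional law $\nu$.

Assumption 3 holds because $\beta^TX\ge x_0$.

**Proposition 3.** *Suppose that the right endpoint $b$ of the support of $\nu$ lies in $[b_0,b_1]$, and that $\int(b-z)^{-2}\,d\nu(z)\le K$. Then*

$$R(\beta)-R_*\ge\tfrac12\sigma\delta\,(\beta-\beta(b))^2\qquad\text{on }B.$$

**Proof.** If $\lambda<b\beta^2$, then $a>\lambda$ with positive probability. By (5) and (8), $f(\beta,\lambda)=\infty$.

At $\lambda=b\beta^2$ we have $\lambda>a$ almost surely, so Lemma 1a applies. For points with first coordinate $x_0$, the solution is $s=bg_\beta/(b-\omega)$. Indeed, the first inequality in (14) keeps $\beta x_0+js$ negative, where $\ell''=m$. Their cost is $\sigma g_\beta^2/(\beta^2(b-\omega)^2)$. The other points have cost at most $\ell'(0)^2/(\beta^2(b-z)^2)$.

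By the second inequality in (14), the expected cost is below $\delta$. Inserting these same displacements in (2) shows that $f(\beta,\lambda)\ge f(\beta,b\beta^2)$ for all $\lambda\ge b\beta^2$. Thus

$$R(\beta)=f(\beta,b\beta^2)=\frac{b\delta\beta^2}2+(1-p)\Big(\ell(\beta x_0)+\frac{\sigma g_\beta^2}{2(b-\omega)}\Big)+p\int\sup_v\Big\{\ell(v)-\frac{bv^2}{2z}\Big\}\,d\nu(z).$$

The last term is finite, because the displacements are square integrable, and it does not depend on $\beta$. Differentiating gives

$$R'(\beta)=b\delta\Big(\beta-\frac{b_0-\omega}{b-\omega}\,g_\beta\Big).$$

This affine function has slope at least $\sigma\delta$ and vanishes at $\beta(b)\in B$. ∎

**Proof of Theorem 2.** a) We use the randomization argument for slow rates from [7]. Take $d=2$, and let $z(x)$ be the second coordinate clipped to $[\sigma,1]$. That coordinate of $X$ will take values in $[\sigma,1]$.

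Put $h_i=4^{-i}(b_1-b_0)$ for $i\ge1$. Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_i}\le h_i^2/i$. For $e\in\{1,2\}^{\mathbb N}$, set

$$q_i=2^{-i-1}\min(h_{i+1}^2,\,1/n_i),\qquad z_i=b_0+\sum_{k\le i}e_kh_k.$$

Let $\nu_e$ put mass $q_i$ at $z_i$ and its remaining mass at $\sigma$. Its right endpoint is $b(e)=\lim z_i\in[b_0,b_1]$. Since $b(e)-z_i\ge h_{i+1}$, the integral in Proposition 3 is at most $(b_0-\sigma)^{-2}+1/2\le K$.

Draw the coordinates of $e$ independently and uniformly. Generate the sample by drawing atom labels independently of $e$. With probability at least $1-n_i\sum_{k\ge i}q_k\ge1/2$, no label $k\ge i$ occurs among the first $n_i$ observations. On this event, changing $e_i$ leaves $\hat\beta_{n_i}$ unchanged and moves $\beta(b(e))$ by at least $c_1h_i$. By Proposition 3, the probability

$$\pi_i(e):=P_e\big(R(\hat\beta_{n_i})-R_*\ge\sigma\delta c_1^2h_i^2/8\big)$$

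therefore has mean at least $1/4$ over $e$. The reverse Fatou lemma gives an $e$ with $\limsup_i\pi_i(e)\ge1/4$. Since $h_i^2/\varepsilon_{n_i}\ge i$, the ratio of the gap to $\varepsilon_n$ is not tight at this instance.

b) Take a 3-SAT formula in $k$ variables, and let $d=k+4$. Write $X=(\Xi,U,V)$ with independent parts. Here $\Xi=0$ with probability $p$ and $\Xi=x_0$ otherwise, and $(U,V)$ is uniform on $[-1,1]^3\times[-1,1]^k$.

Let $[\,\cdot\,]$ denote clipping to $[0,1]$. Read each literal $l$ as the function $l(v)=\pm v_i$, and put

$$\phi(v)=\Big[\min_{\text{clauses}}\ \max_{l\in\text{clause}}l(v)\Big],$$

$$z(\xi,u,v)=\sigma+[1-\xi/x_0]\,\big[\min_iu_i\big]\,\big(b_0-\sigma+(b_1-b_0)\phi(v)\big).$$

The Lipschitz constant of $z$ is bounded independently of the formula. If the formula is unsatisfiable, then $\phi\equiv0$ and $b=b_0$. Otherwise $\phi$ has essential supremum $1$, and $b=b_1$.

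In both cases $b-z\ge(b_0-\sigma)(1-[\min_iU_i])$. Since $P([\min_iU_i]>1-u)=(u/2)^3$ for $u\in[0,1]$,

$$E\big(1-[\min_iU_i]\big)^{-2}=\tfrac78+\tfrac38<2.$$

So Proposition 3 applies. To keep $S$ independent of $k$, store the last block of $X$ as $V/k$ and compose $z$ with the inverse scaling. The map $A$ remains Lipschitz, now with constant $O(k)$, and $R$ is unchanged.

Fix $0<\varepsilon_0<\sigma\delta(1-\beta(b_1))^2/8$. Comparing any $\varepsilon_0$-optimal decision with a fixed rational number close to $(1+\beta(b_1))/2$ then decides satisfiability. ∎

**Proof of Corollary 1.** If $\delta\le\delta_c$, Proposition 1 with $\eta=n^{-1/6}$ gives $\mathcal E_n=O(n^{-1/3})$. If $\delta>\delta_c$, take $S$ from Theorem 2. Were $\mathcal E_n\to0$, Markov's inequality would give methods with gap $O_p(\mathcal E_n+1/n)$ at every instance. This contradicts Theorem 2a. ∎

## 5. Conclusions.

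The restriction $\delta<\delta_0$ in [5] cannot be enlarged for their class of problems. At $\delta_0$ the best uniform rate drops to $n^{-1/3}$. With state-dependent costs, no rate survives beyond it. A lower bound on the curvature of the loss moves the threshold to $\delta_c$ and leaves the exponents unchanged.

These are worst-case statements, and particular instances may be easy at larger radii. Our critical exponents are proved under the fourth moment condition of [5]. We have not determined them under stronger moment conditions.

## Appendix A. Proofs of technical results.

**Proof of Lemma 1.** a) The function $\ell_{rob}$ is a supremum of functions convex in $\theta$. Since $\beta\beta^T\preceq aA(x)$, the maximand in (2) is strongly concave when $\lambda>a$. Its stationarity condition gives the formulas for $\Delta$ and $s$.

The map $s\mapsto\ell'(\beta^Tx+js)$ is a contraction, so its fixed point is unique and continuous in $\theta$. The mean value theorem gives $s=g+\ell''(u)js$ for some $u$, which yields the sign of $s$ and its bound. The displayed vector is the $\theta$-gradient of the maximand at $\Delta$. It is thus a subgradient that is continuous in $\theta$, and hence the gradient.

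b) The law of $X+\Delta$ is feasible in (1). So $R(\beta')\ge E[\ell(\beta'^T(X+\Delta))]$ for every $\beta'$. At $\beta'=\beta$, the right side equals $f(\beta,\lambda)\ge R(\beta)$. Both claims follow from this and the convexity of $\ell$. ∎

**Proof of Lemma 2.** For $\beta=0$, take $\lambda=0$. Otherwise put $a_0=\sigma\|\beta\|^2\le a$, and let $H_x(\lambda)$ denote the supremum in (5). We claim that

$$H_x(\lambda)-\frac{g^2a_0}{2(\lambda-ma_0)}\quad\text{is nonincreasing on }(ma_0,\infty),\tag{15}$$

where the value $+\infty$ is allowed. This is clear if $g=0$, so let $g\ne0$.

The function $h(v)=\ell(\beta^Tx+v)-mv^2/2$ is convex, with $h'(0)=g$. Hence $H_x(\lambda)=\infty$ for $\lambda\le ma$. For $\lambda>ma$, we express $h$ through its convex conjugate $h^*$ and exchange the two suprema, as in Toland's duality [18]:

$$H_x(\lambda)=\sup_{s}\Big\{\frac{s^2a}{2(\lambda-ma)}-h^*(s)\Big\}.$$

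Since $h^*$ is minimized at $g$, the supremum may be restricted to $|s|\ge|g|$. For each such $s$, the function $s^2a/(\lambda-ma)-g^2a_0/(\lambda-ma_0)$ has nonpositive derivative in $\lambda$. This proves (15).

Now take expectations and use $E[g^2]\ge1$. We find that $f(\beta,\lambda)=\infty$ for $\lambda\le ma_0$, and that $f(\beta,\cdot)-\psi$ is nonincreasing on $(ma_0,\infty)$, where

$$\psi(\lambda)=\frac{\lambda\delta}2+\frac{a_0}{2(\lambda-ma_0)},\qquad\psi(ma_0+y\|\beta\|)=\text{const}+\frac{\delta\|\beta\|}2\cdot\frac{(y-r)^2}y.$$

At $\lambda=\Lambda$, the expected cost is at most $4S^2/(\Lambda-1)^2\le\delta$. So $\partial_\lambda f\ge0$ there, and (3) has a minimizer $\lambda_*\le\Lambda$.

Let $\lambda_1=ma_0+y_1\|\beta\|$ with $y_1=1-\omega+\eta=r+t+\eta$. This is the lower boundary of $\mathbb W_\eta$, and $\lambda_1\le2\le\Lambda$. If $\lambda_*\ge\lambda_1$, take $\lambda=\lambda_*$. Otherwise

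$$f(\beta,\lambda_1)-R(\beta)\le\psi(\lambda_1)-\psi(\lambda_*).$$

The right side is nonpositive if $y_1\le r$. If $y_1>r$, it is at most $\delta(t+\eta)^2/(2y_1)$. ∎

**Proof of Lemma 3.** Fix $\theta\in\mathbb W'$ and a direction $h=(v,v_0)$. Let dots denote derivatives along $h$, and put $\tilde v=v-v_0\beta/\lambda$. The first term of $\Phi$ equals $1/(1-J)$, and $\ddot J=2\|\tilde v\|^2/\lambda$. Hence

$$Q^2:=h^T\nabla^2\Phi(\theta)h=\frac{2\dot J^2}{(1-J)^3}+\frac{2\|\tilde v\|^2}{\lambda(1-J)^2}+\frac{\|h\|^2}\eta.\tag{16}$$

By Lemma 1,

$$h^T\nabla\ell_{rob}=s\,x^Tv+\tfrac12\delta v_0+\tfrac12s^2\,\dot j.\tag{17}$$

We claim that $|\dot j|\le3Q(1-j)^{3/2}$. If $\beta=0$, then $\dot j=0$. Otherwise let $k=a/\|\beta\|^2\le1$ and $u=A(x)^{-1}\beta-k\beta$. Since $u\perp\beta$,

$$\dot j=k\dot J+2u^Tv/\lambda=k\dot J+2u^T\tilde v/\lambda.$$

As $A(x)^{-2}\preceq A(x)^{-1}$, we also have

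$$\|u\|^2\le a-ka=k(\|\beta\|^2-a)\le\lambda(1-j).$$

Combining these with (16) and $1-J\le1-j$ proves the claim:

$$|\dot j|\le\frac{Q(1-J)^{3/2}}{\sqrt2}+\sqrt2\,Q(1-J)\sqrt{1-j}\le3Q(1-j)^{3/2}.$$

Now use $|s|\le|g|/(1-j)$, $1-j\ge\eta/2$ and $\|h\|\le\sqrt\eta\,Q$ in (17). This gives

$$|h^T\nabla\ell_{rob}|\le\eta^{-1/2}\big(2|g|\,\|x\|+\delta/2+3g^2\big)Q\le G(x)\,Q.$$

Take $h=\theta'-\theta$ and integrate along the segment from $\theta$ to $\theta'$. The integral of $Q^2$ is $D_\Phi(\theta,\theta')+D_\Phi(\theta',\theta)$, so the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Lemma 4.** By Lemma 2, there is $\theta_*=(\beta_*,\lambda_*)\in\mathbb W_\eta$ with $f(\theta_*)=R_*$. Fix $\theta\in\mathbb W_\eta$, and put $e=f(\theta)-R_*$. Assumption 4 gives $\|\beta-\beta_*\|^2\le e/\mu$. It remains to prove $(\lambda-\lambda_*)^2\le Ce$.

*Case 1: $\beta_*=0$.* Then $\lambda_*=0$ and $R_*=\ell(0)$. Taking $\Delta=0$ in (2) gives $e\ge\lambda\delta/2-S^2\|\beta\|$. If $\lambda\delta\le4S^2\|\beta\|$, then $\lambda^2\le Ce$. Otherwise $e\ge\lambda\delta/4\ge\lambda^2\delta/(4\Lambda)$.

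*Case 2: $\beta_*\ne0$.* By Lemma 1 and dominated convergence, $f$ is differentiable near $\theta_*$. Let $s$ and $\Delta$ be evaluated at $\theta_*$. Since $\theta_*$ minimizes $f$ over $B\times\mathbb R_+$,

$$E[\Delta^TA(X)\Delta]=\delta,\qquad(\beta-\beta_*)^TE[s(X+\Delta)]\ge0.$$

Put $u=E[s\Delta]$. Then $\beta_*^Tu=\lambda_*\delta$. Also $\|u\|\le(2S+\sqrt\delta)\sqrt\delta$, because $|s|\le S+\|X\|+\|\Delta\|$ and $E\|\Delta\|^2\le\delta$.

Insert the displacement $(1+\xi)\Delta$ in (2) at $\theta$, and bound $\ell$ below by its tangent at $\beta_*^T(X+\Delta)$. For every real $\xi$, this gives

$$e\ge\xi(\beta^Tu-\lambda\delta)-\tfrac12\Lambda\delta\xi^2.$$

Optimizing over $\xi$ yields $|\beta^Tu-\lambda\delta|\le\sqrt{2\Lambda\delta e}$. Therefore

$$\delta|\lambda-\lambda_*|\le\sqrt{2\Lambda\delta e}+\|u\|\,\|\beta-\beta_*\|\le C\sqrt e.\qquad∎$$

## References

[1] Antonakopoulos K, Belmega EV, Mertikopoulos P (2020) Online and stochastic optimization beyond Lipschitz continuity: A Riemannian approach. *ICLR*.

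[2] Aolaritei L, Shafiee S, Dörfler F (2022) Wasserstein distributionally robust estimation in high dimensions: Performance analysis and optimal hyperparameter tuning. arXiv:2206.13269.

[3] Azizian W, Iutzeler F, Malick J (2023) Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. *NeurIPS*.

[4] Blanchet J, Murthy K (2019) Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44(2).

[5] Blanchet J, Murthy K, Zhang F (2022) Optimal transport based distributionally robust optimization: Structural properties and iterative schemes. *Math. Oper. Res.* 47(2). arXiv:1810.02403.

[6] Chen G, Fattahi S, Shafiee S (2026) Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075.

[7] Devroye L (1982) Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Trans. Pattern Anal. Mach. Intell.* 4(2).

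[8] Duchi JC, Namkoong H (2021) Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49(3).

[9] Gao R, Kleywegt A (2023) Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48(2).

[10] Hanasusanto GA, Kuhn D (2018) Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* 66(3).

[11] Kulis B, Bartlett PL (2010) Implicit online learning. *ICML*.

[12] Lacoste-Julien S, Schmidt M, Bach F (2012) A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[13] Le T, Malick J (2024) Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.

[14] Lee J, Raginsky M (2018) Minimax statistical learning with Wasserstein distances. *NeurIPS*.

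[15] Li Y (2026) Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855.

[16] Shafiee S, Aolaritei L, Dörfler F, Kuhn D (2023) Nash equilibria, regularization and computation in optimal transport-based distributionally robust optimization. arXiv:2303.03900.

[17] Sinha A, Namkoong H, Duchi J (2018) Certifying some distributional robustness with principled adversarial training. *ICLR*.

[18] Toland JF (1978) Duality in nonconvex optimization. *J. Math. Anal. Appl.* 66(2).
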